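\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{rem}[teo]{Remark}

\title{Free mutual information for two projections by Abel summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We give a short proof of Hamdi's theorem that the free mutual information of any two projections in a tracial $W^*$-probability space is the negative of their orbital free entropy. The Hiai--Petz formula expresses the entropy as an Abel limit, and we control the dissipation of the Abel means by one elementary identity. No subordination, boundary theory of analytic functions or regularity of the liberation process is needed.
\end{abstract}
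\maketitle

\section{Introduction}

The mutual information of two classical random variables can be computed from entropies, or by integrating a Fisher information along a diffusion that makes the variables independent. In free probability the two recipes lead to two definitions. The second gives Voiculescu's free mutual information $i^*$ \cite{Voi}. The first gives, up to sign, the orbital free entropy $\chi_{orb}$ of Hiai, Miyamoto and Ueda \cite{Hia-Miy-Ued}. We refer to \cite{Ued} for a recent account of the problem of comparing them.

For two projections, Hiai and Ueda \cite[Section 3.2]{Hia-Ued} derived $i^*=-\chi_{orb}$ heuristically. When both traces equal $\frac12$, it was proved by Collins and Kemp \cite{Col-Kem} under an additional hypothesis, and by Izumi and Ueda \cite{Izu-Ued} without it. For general traces, Izumi and Ueda found a subordination relation, governed by a L\"owner equation, and reduced the equality to a Hardy class condition at every positive time \cite[Lemma 4.4]{Izu-Ued}. Hamdi \cite{Ham1,Ham2} then treated that condition by computing the L\"owner flow and studying the boundary of its domain. This led him to the following statement \cite[Theorem 1.1]{Ham2}, which we prove here in a simpler way.

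\begin{teo}\label{main}
For any two projections $P,Q$ in a tracial $W^*$-probability space $(\mathscr A,\tau)$,
\begin{equation*}
i^*\big(\mathbb CP+\mathbb C(I-P);\mathbb CQ+\mathbb C(I-Q)\big)=-\chi_{orb}(P,Q)\quad\text{in }[0,\infty].
\end{equation*}
\end{teo}

By a formula of Hiai and Petz \cite{Hia-Pet}, on which the earlier proofs also rest, $-\chi_{orb}$ is a logarithmic energy up to a constant. Let $E_s$, $0<s<1$, be the Abel means of the Fourier expansion of this energy. They can be differentiated term by term along the liberation process, say $\partial_tE_s=-\frac12D_s$. Our key result compares $D_s$ with the liberation Fisher information $\varphi^*$:
\begin{equation}\label{key}
-\tfrac13\le D_s\le2\varphi^*+\tfrac13,\qquad\lim_{s\to1^-}D_s=\varphi^*\in[0,\infty].
\end{equation}
This concerns one fixed pair of projections and assumes no regularity. It allows us to let $s\to1^-$ under the time integral, down to $t=0$. We therefore neither need nor reprove the boundary regularity studied in \cite{Ham2}.

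Several ingredients are borrowed. Smoothing the energy with the Poisson kernel goes back to \cite[Proposition 10.8]{Voi} and is used in \cite[Lemma 4.4]{Izu-Ued}, the argument closest to ours. The splitting $H=L+B$ of Section 3 also comes from \cite{Izu-Ued}, and the moment equations for a product of two symmetries are those of \cite{Ham1}. The cubic identity for conjugate functions in the proof of Lemma \ref{conj} is classical. It underlies the $L^3$ formula for the free Fisher information of one variable, and our upper bound in \eqref{key} is akin to the proof that a conjugate variable forces an $L^3$ density (see \cite[Chapter 8]{Min-Spe}). What we add is Lemma \ref{positive}, which shows that the atoms imposed by general traces contribute only nonnegative terms to $D_s$, up to a constant, and the deduction of \eqref{key} from it.

Section 2 recalls the definitions and translates them into moments. Section 3 establishes \eqref{key}, and Section 4 derives Theorem \ref{main}.

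\section{Reminder and preliminaries}

If $P$ or $Q$ is scalar, both sides in Theorem \ref{main} vanish, so we exclude this case. Put
\begin{equation*}
R=2P-I,\quad S=2Q-I,\quad\alpha=\tau(R),\quad\beta=\tau(S),\quad a=\frac{|\alpha-\beta|}2,\quad b=\frac{|\alpha+\beta|}2.
\end{equation*}
Then $a+b<1$. Let $\nu$ be the distribution on the unit circle $\mathbb T$ of $W=RS$, and let $f_n=\tau(W^n)$. Since $RWR=W^{-1}$, the measure $\nu$ is invariant under $\zeta\mapsto\bar\zeta$, and $f_n=f_{-n}\in[-1,1]$.

The kernels of $W-I$ and $W+I$ are those of $P-Q$ and $P-Q^\perp$, so
\begin{equation*}
\nu\{1\}=\tau(P\wedge Q)+\tau(P^\perp\wedge Q^\perp),\qquad\nu\{-1\}=\tau(P\wedge Q^\perp)+\tau(P^\perp\wedge Q).
\end{equation*}
By the rule $\tau(P\vee Q)+\tau(P\wedge Q)=\tau(P)+\tau(Q)$, the two terms differ by $b$ in the first sum and by $a$ in the second. Hence
\begin{equation*}
\nu=\sigma+\kappa,\qquad\text{where }\ \kappa=a\delta_{-1}+b\delta_1\ \text{ and }\ \sigma\ge0.
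\end{equation*}
The pair is in \emph{generic position} if each of the two sums has a vanishing term, that is, if $\sigma\{\pm1\}=0$. The moments of $\kappa$ are $k_n=b+(-1)^na$.

Let $\delta$ be the derivation with $\delta R=R\otimes I-I\otimes R$ and $\delta S=0$, acting on formal words in $R,S$ subject only to $R^2=S^2=I$ (see Remark \ref{alg}). Set $\Lambda=(\tau\otimes\tau)\circ\delta$. If there is $J\in L^2(W^*(P,Q))$ with $\tau(Jx)=\Lambda(x)$ for all words $x$, then $J$ is unique and $\varphi^*=\varphi^*(P:Q)$ is defined as $\|J\|_2^2$. Otherwise $\varphi^*=\infty$. Let $U_t$ be a free unitary Brownian motion, free from $\{P,Q\}$, and let $P_t=U_tPU_t^*$. The left-hand side in Theorem \ref{main} is
\begin{equation}\label{istar}
i^*=\frac12\int_0^\infty\varphi^*(P_t:Q)\,dt;
\end{equation}
see \cite[Definition 5.4 and Remarks 10.2(c)]{Voi} or \cite[Section 4]{Izu-Ued}.

Write $\zeta=e^{i\theta}$, and let $\mathcal H$ be the real Hilbert space of real functions in $L^2(\nu)$ that are odd in $\theta$, with inner product $\langle\cdot,\cdot\rangle$. The functions $\sin n\theta$ span a dense subspace of $\mathcal H$. For $n\ge1$ put
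\begin{equation}\label{cn}
c_n=\sum_{j=1}^nf_jf_{n-j}-n\big(b^2+(-1)^na^2\big),\qquad\text{so that }|c_n|\le2n.
\end{equation}
The first lemma is a Fourier version of the computation in \cite[Section 12]{Voi}.

\begin{lem}\label{gradient}
We have $\varphi^*<\infty$ if and only if some $v\in\mathcal H$ satisfies $\langle v,\sin n\theta\rangle=c_n$ for all $n\ge1$. In that case $\varphi^*=\|v\|^2$.
\end{lem}
\begin{proof}
For a word $x$ we have $\Lambda(x)=\sum_{x=yRz}\big(\tau(yR)\tau(z)-\tau(y)\tau(Rz)\big)$. The reduced words are the $W^n$ and the involutions $W^nR$, $n\in\mathbb Z$. Each has the same trace as its inverse, so $\Lambda(x^{-1})=-\Lambda(x)$. In particular $\Lambda(W^nR)=0$. For $n\ge1$,
\begin{equation}\label{Lambda}
\Lambda(W^n)=\sum_{j=0}^{n-1}\big(\tau(W^jR)\,\tau(SW^{n-1-j})-f_jf_{n-j}\big)=-c_n.
\end{equation}
Indeed, a reduced word of odd length is conjugate to its middle letter. So the products of traces of such words add up to $n\alpha\beta=n(b^2-a^2)$ for odd $n$, and to $n(\alpha^2+\beta^2)/2=n(b^2+a^2)$ for even $n$.

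If $J$ exists, the bounded functional $h\mapsto-i\tau(Jh(W))$ on $\mathcal H$ sends $\sin n\theta$ to $c_n$. It is thus real, and the Riesz representation theorem gives $v$. Conversely, given $v$, put $J=iv(W)$. Then $\tau(J)=0$ and $\tau(JW^{\pm n})=\mp c_n=\Lambda(W^{\pm n})$. For $x=W^nR$ we have $xJx=-J$, so $\tau(Jx)=0=\Lambda(x)$. Hence $\varphi^*=\|J\|_2^2=\|v\|^2$.
\end{proof}

An argument $t$, as in $f_n(t)$ or $\varphi^*(t)$, will refer to the pair $(P_t,Q)$. The numbers $a,b,k_n$ do not depend on $t$. The next lemma is \cite[Proposition 2.1]{Ham1}, and we include its proof.

\begin{lem}\label{moments}
For $n\ge1$ and $t\ge0$, we have $\partial_tf_n(t)=-nc_n(t)$.
\end{lem}
\begin{proof}
By definition $dU_t=i\,dX_t\,U_t-\frac12U_t\,dt$, where $X_t$ is a free additive Brownian motion. We use the free It\^o rule $dX\,A\,dX=\tau(A)\,dt$ for adapted $A$ \cite{Bia-Spe}. Writing $R,W$ for $U_tRU_t^*$ and $U_tRU_t^*S$, we get
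\begin{align*}
dW&=i(dX\,W-R\,dX\,S)+(\alpha S-W)\,dt,\\
dW\,A\,dW&=2\big(\tau(SA)S-\tau(WA)W\big)\,dt.
\end{align*}
Insert these in
\begin{equation*}
df_n=n\,\tau(W^{n-1}dW)+\frac n2\sum_{j=1}^{n-1}\tau\big(W^{n-1-j}\,dW\,W^{j-1}\,dW\big).
\end{equation*}
Stochastic integrals have trace zero and $SW^{j-1}=RW^j$. Hence $\partial_tf_n$ is $n$ times the sum in \eqref{Lambda}, the drift of $W$ giving the term $j=0$.
\end{proof}

The orbital free entropy is defined through normalized logarithms of probabilities, so $\chi_{orb}\le0$. The only other fact we need about it is the formula of Hiai and Petz \cite[Theorem 3.2 and Proposition 3.3]{Hia-Pet}, which we quote in the form of \cite[Section 4]{Izu-Ued}.

\begin{pro}[\cite{Hia-Pet}]\label{HP}
Let $\mu$ be the restriction to $(0,1)$ of the distribution of $QPQ$. If $P,Q$ are in generic position, then
\begin{equation*}
\chi_{orb}(P,Q)=\iint\log|x-y|\,d\mu(x)d\mu(y)+\int\big(a\log x+b\log(1-x)\big)\,d\mu(x)+C,
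\end{equation*}
and otherwise $\chi_{orb}(P,Q)=-\infty$. The finite constant $C$ depends only on $\tau(P),\tau(Q)$, and $\chi_{orb}(P,Q)=0$ if $P,Q$ are free.
\end{pro}

We move this formula to the circle, as in \cite[Lemma 4.2]{Izu-Ued}. For $0<s<1$ define
\begin{equation}\label{Es}
E_s=\frac12\sum_{n\ge1}\frac{s^n}n\,(f_n^2-k_n^2)=-\frac12\iint\log|1-s\zeta\bar\xi|\,d\sigma(\zeta)\,d(\sigma+2\kappa)(\xi).
\end{equation}
The superscript ``free'' will refer to a free pair of projections with traces $\tau(P),\tau(Q)$.

\begin{cor}\label{energy}
The limit $E=\lim_{s\to1^-}E_s$ exists in $(-\infty,\infty]$. Moreover $E^{\rm free}$ is finite and $-\chi_{orb}(P,Q)=E-E^{\rm free}$.
\end{cor}
\begin{proof}
As $s$ increases to $1$, the quantity $|1-s\zeta\bar\xi|^2/s=(1-s)^2/s+|\zeta-\xi|^2$ decreases to $|\zeta-\xi|^2$. By monotone convergence, $E$ exists and equals the last expression in \eqref{Es} at $s=1$. If the position is not generic, $\sigma$ has an atom, so $E=\infty=-\chi_{orb}(P,Q)$.

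Suppose the position is generic. Off the four intersections above, $(P,Q)$ is a direct integral of pairs of rank one projections in $M_2(\mathbb C)$. In each of them $W$ has eigenvalues $e^{\pm i\theta}$ with $0<\theta<\pi$, and $QPQ$ has eigenvalues $0$ and $\cos^2(\theta/2)$. So $\mu$ is the image of $\sigma/2$ under $x(\zeta)=|1+\zeta|^2/4$. Now
\begin{equation*}
1-x(\zeta)=\tfrac14|1-\zeta|^2,\qquad|x(\zeta)-x(\xi)|=\tfrac14|\zeta-\xi|\,|\zeta-\bar\xi|.
\end{equation*}
Since $\sigma$ is symmetric with mass $1-a-b$, Proposition \ref{HP} becomes $-\chi_{orb}(P,Q)=E-C'$, with $C'$ finite and depending only on the traces. The free pair gives $C'=E^{\rm free}$.
\end{proof}

\section{Properties of the dissipation $D_s$}

In this section the pair $P,Q$ is fixed. Let $H=L+B$, $L$ and $B$ be the Herglotz transforms of $\nu$, $\sigma$ and $\kappa$ respectively. Thus, for $|z|<1$,
\begin{equation*}
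H(z)=1+2\sum_{n\ge1}f_nz^n,\qquad L(z)=\int\frac{\zeta+z}{\zeta-z}\,d\sigma(\zeta),\qquad B(z)=a\frac{1-z}{1+z}+b\frac{1+z}{1-z}.
\end{equation*}
All three have real Taylor coefficients and nonnegative real parts. Squaring and comparing with \eqref{cn}, we find
\begin{equation}\label{square}
H(z)^2-B(z)^2=1-(a+b)^2+4\sum_{n\ge1}c_nz^n.
\end{equation}
Let $m$ be the normalized Lebesgue measure on $\mathbb T$. For $0\le s<1$ and $r=\sqrt s$, define
\begin{equation*}
D_s=2\sum_{n\ge1}s^nf_nc_n,\qquad u(\zeta)=\Re L(r\zeta),\qquad w(\zeta)=\Re B(r\zeta).
\end{equation*}

\begin{lem}\label{positive}
For $0\le s<1$,
\begin{equation}\label{identity}
D_s+\frac{1-(a+b)^3}3=\frac13\int u^3\,dm+\int u^2w\,dm+bL(s)B(s)+aL(-s)B(-s).
\end{equation}
The four terms on the right are nonnegative, and their sum is at most $D_s+\frac13$.
\end{lem}
\begin{proof}
Write $\equiv$ for equality up to an additive constant independent of $s$. For $F,G$ analytic in the disc with real Taylor coefficients $F_n,G_n$, consider the symmetric pairing
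\begin{equation*}
[F,G]=\int F(r\zeta)\overline{G(r\zeta)}\,dm(\zeta)=\sum_{n\ge0}s^nF_nG_n.
\end{equation*}
By \eqref{square},
\begin{equation}\label{expand}
4D_s\equiv[L+B,L^2+2LB]=[L,L^2]+\big(2[L,LB]+[B,L^2]\big)+2[B,LB].
\end{equation}
On the circle of radius $r$ we have $4u^2=L^2+2L\bar L+\bar L^2$. The mean value property of $L^2G$ therefore gives
\begin{equation*}
4\int u(\zeta)^2\,\Re G(r\zeta)\,dm(\zeta)\equiv2[L,LG]+[G,L^2].
\end{equation*}
Taking $G=L$ and then $G=B$, we get
\begin{equation*}
[L,L^2]\equiv\frac43\int u^3\,dm,\qquad2[L,LB]+[B,L^2]\equiv4\int u^2w\,dm.
\end{equation*}
Also $B_n=2b+2(-1)^na$ for $n\ge1$, so $[B,LB]\equiv2bL(s)B(s)+2aL(-s)B(-s)$. Substituting in \eqref{expand} proves \eqref{identity} up to a constant. At $s=0$ we have $D_0=0$, $w=a+b$ and $u=1-w$. The right-hand side is then $\frac13u^3+u^2w+uw^2=\frac13(1-w^3)$, so the constant is correct. The last assertion follows from $\Re L\ge0$ and $\Re B\ge0$.
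\end{proof}

We shall approximate the vector $v$ of Lemma \ref{gradient} by
\begin{equation*}
g_s(\zeta)=\Im H(s\zeta)=2\sum_{n\ge1}s^nf_n\sin n\theta\in\mathcal H.
\end{equation*}

\begin{lem}\label{conj}
For $0<s<1$, we have $\|g_s\|^2\le2\left(D_s+\frac13\right)$.
\end{lem}
\begin{proof}
Since $g_s(\pm1)=0$,
\begin{equation*}
\|g_s\|^2=\int g_s^2\,d\sigma\le2\int\big(\Im L(s\zeta)\big)^2d\sigma(\zeta)+2\int\big(\Im B(s\zeta)\big)^2d\sigma(\zeta).
\end{equation*}
We bound the two integrals by distinct terms of \eqref{identity}. Let $p_r(\zeta)=(1-r^2)/|1-r\zeta|^2$ be the Poisson kernel and let $\tilde u(\zeta)=\Im L(r\zeta)$. Then $\Im L(s\,\cdot)=p_r*\tilde u$ and $u=p_r*\sigma$. By Jensen's inequality and Fubini's theorem,
\begin{equation*}
\int\big(\Im L(s\zeta)\big)^2d\sigma(\zeta)\le\int p_r*(\tilde u^2)\,d\sigma=\int u\tilde u^2\,dm\le\frac13\int u^3\,dm.
\end{equation*}
The last step holds because $u^3-3u\tilde u^2=\Re\big(L(r\,\cdot)^3\big)$ has mean $L(0)^3\ge0$.

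The two fractions in $B$ are reciprocal, so their imaginary parts have opposite signs. Hence
\begin{equation*}
\big(\Im B(s\zeta)\big)^2\le\frac{b^2(1+s)^2}{|1-s\zeta|^2}+\frac{a^2(1+s)^2}{|1+s\zeta|^2}\le bB(s)\,p_s(\zeta)+aB(-s)\,p_s(-\zeta),
\end{equation*}
where we used $B(s)\ge b\frac{1+s}{1-s}$ and $B(-s)\ge a\frac{1+s}{1-s}$. The integral of the right-hand side against $\sigma$ is $bB(s)L(s)+aB(-s)L(-s)$. Lemma \ref{positive} now gives the claim.
\end{proof}

The next proof is that of Wiener's lemma on the atoms of a measure.

\begin{lem}\label{wiener}
If $\sigma$ has no atoms, then $\langle g_s,\sin n\theta\rangle\to c_n$ as $s\to1^-$, for every $n\ge1$.
\end{lem}
\begin{proof}
From $2\sin j\theta\sin n\theta=\cos(n-j)\theta-\cos(n+j)\theta$ and a shift of the index,
\begin{equation*}
\langle g_s,\sin n\theta\rangle=\sum_{j\ge1}s^jf_j(f_{n-j}-f_{n+j})=\sum_{j=1}^ns^jf_jf_{n-j}-(1-s^n)\sum_{j\ge1}s^jf_jf_{n+j}.
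\end{equation*}
The subtracted term equals
\begin{equation*}
\iint\zeta^n\,\frac{(1-s^n)\,s\zeta\bar\xi}{1-s\zeta\bar\xi}\,d\nu(\zeta)\,d\nu(\xi).
\end{equation*}
The integrand has modulus at most $n$. It tends to $n\zeta^n$ if $\zeta=\xi$, and to $0$ otherwise. So the integral tends to $n\sum_\zeta\zeta^n\nu\{\zeta\}^2=n(b^2+(-1)^na^2)$, as required by \eqref{cn}.
\end{proof}

We can now prove \eqref{key}.

\begin{pro}\label{limit}
We have $-\frac13\le D_s\le2\varphi^*+\frac13$ for $0<s<1$, and $D_s\to\varphi^*$ as $s\to1^-$, whether $\varphi^*$ is finite or not.
\end{pro}
\begin{proof}
The lower bound follows from Lemma \ref{positive}. For the upper bound we may assume $\varphi^*<\infty$. With $v$ as in Lemma \ref{gradient}, Lemma \ref{conj} gives
\begin{equation*}
D_s=\langle v,g_s\rangle\le\|v\|^2+\tfrac14\|g_s\|^2\le\varphi^*+\tfrac12D_s+\tfrac16.
\end{equation*}
As $D_s$ is finite, this yields $D_s\le2\varphi^*+\frac13$.

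If $D_s\to\infty$, the upper bound forces $\varphi^*=\infty$ and we are done. Otherwise $D_s$ is bounded along some sequence $s_l\to1^-$. Then $\sigma$ has no atoms. Indeed, by Lemma \ref{positive} an atom of mass $\varepsilon>0$ would give
\begin{equation*}
3D_s+1\ge\int u^3\,dm\ge\varepsilon^3\int p_r^3\,dm\longrightarrow\infty.
\end{equation*}
By Lemma \ref{conj}, a subsequence of $(g_{s_l})$ converges weakly to some $v\in\mathcal H$. Lemma \ref{wiener} gives $\langle v,\sin n\theta\rangle=c_n$ for all $n$, so $\varphi^*=\|v\|^2<\infty$ by Lemma \ref{gradient}. The upper bound and Lemma \ref{conj} now show that the whole family $(g_s)$ is bounded. By Lemma \ref{wiener} it converges weakly to $v$, and so $D_s=\langle v,g_s\rangle\to\|v\|^2=\varphi^*$.
\end{proof}

The same bound controls the error in the Abel approximation of the energy.

\begin{cor}\label{tail}
If $\varphi^*\le1$, then $E\le E_s+\log(1/s)$ for $0<s<1$.
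\end{cor}
\begin{proof}
We have $u^2\le\frac13u^3+u$, $2uw\le u^2w+w$ and $\int(u+w)\,dm=1$. By Parseval's formula, Lemma \ref{positive} and Proposition \ref{limit},
\begin{equation*}
4s\,\partial_sE_s=2\sum_{n\ge1}s^n(f_n^2-k_n^2)\le\int\big((u+w)^2-w^2\big)\,dm\le D_s+\frac43\le4.
\end{equation*}
Divide by $4s$ and integrate from $s$ to $1$.
\end{proof}

\begin{rem}\label{alg}
{\rm In \cite{Voi} the derivation $\delta$ is defined for algebraically free subalgebras. Using formal words changes nothing, because $\varphi^*<\infty$ in our sense implies algebraic freeness. Indeed, $\sigma$ is then nonzero and has no atoms, by the proof of Proposition \ref{limit}, so $W$ has infinite spectrum. Suppose $p(W)+q(W)R=0$ for Laurent polynomials $p,q$. Taking the commutator with $W$ gives $q(W)(W-W^{-1})=0$, hence $q=0$ and then $p=0$.}
\end{rem}

\section{Proof of the main result}

We return to the pairs $(P_t,Q)$ and begin with a finite time interval.

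\begin{pro}\label{finite}
For every $T>0$, the following equality holds in $[0,\infty]$:
\begin{equation*}
-\chi_{orb}(P,Q)=-\chi_{orb}(P_T,Q)+\frac12\int_0^T\varphi^*(t)\,dt.
\end{equation*}
\end{pro}
\begin{proof}
Fix $s<1$. Since $|f_n|\le1$ and $|c_n|\le2n$, Lemma \ref{moments} allows us to differentiate the series \eqref{Es} term by term. We get $\partial_tE_s(t)=-\frac12D_s(t)$, that is,
\begin{equation}\label{balance}
E_s(0)=E_s(T)+\frac12\int_0^TD_s(t)\,dt.
\end{equation}
By Proposition \ref{limit}, the continuous functions $D_s(t)$ converge pointwise to $\varphi^*(t)$ and lie between $-\frac13$ and $2\varphi^*(t)+\frac13$. Hence $\int_0^TD_s(t)\,dt\to\int_0^T\varphi^*(t)\,dt$. This follows from dominated convergence if the last integral is finite, and from Fatou's lemma if it is infinite. Let $s\to1^-$ in \eqref{balance}, subtract $E^{\rm free}$ and apply Corollary \ref{energy}.
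\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\chi_{orb}(P_T,Q)\le0$, Proposition \ref{finite} and \eqref{istar} give $i^*\le-\chi_{orb}(P,Q)$.

For the reverse inequality we may assume $i^*<\infty$. Then there are times $T_l\to\infty$ with $\varphi^*(T_l)\le1$. Proposition \ref{finite} and Corollaries \ref{energy} and \ref{tail} give, for $0<s<1$,
\begin{equation}\label{last}
-\chi_{orb}(P,Q)\le i^*+E_s(T_l)-E^{\rm free}+\log(1/s).
\end{equation}
As $t\to\infty$, the moments of $U_t$ tend to those of a Haar unitary \cite{Bia}. Moreover, if $U$ is a Haar unitary free from $\{P,Q\}$, then $UPU^*$ and $Q$ are free. Hence $f_n(t)\to f_n^{\rm free}$ for every $n$, and so $E_s(T_l)\to E_s^{\rm free}$ for fixed $s$. Letting $l\to\infty$ and then $s\to1^-$ in \eqref{last}, we obtain $-\chi_{orb}(P,Q)\le i^*$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bia} P. Biane. Free Brownian motion, free stochastic calculus and random matrices. Fields Inst. Commun. 12, Amer. Math. Soc., Providence, RI (1997), 1--19.

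\bibitem{Bia-Spe} P. Biane, R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. Probab. Theory Related Fields 112 (1998), 373--409.

\bibitem{Col-Kem} B. Collins, T. Kemp. Liberation of projections. J. Funct. Anal. 266 (2014), 1988--2052.

\bibitem{Ham1} T. Hamdi. Liberation, free mutual information and orbital free entropy. arXiv:1702.05783 (2017).

\bibitem{Ham2} T. Hamdi. Free mutual information for two projections. arXiv:1710.05986 (2017).

\bibitem{Hia-Miy-Ued} F. Hiai, T. Miyamoto, Y. Ueda. Orbital approach to microstate free entropy. Internat. J. Math. 20 (2009), 227--273.

\bibitem{Hia-Pet} F. Hiai, D. Petz. Large deviations for functions of two random projection matrices. Acta Sci. Math. (Szeged) 72 (2006), 581--609.

\bibitem{Hia-Ued} F. Hiai, Y. Ueda. A log-Sobolev type inequality for free entropy of two projections. Ann. Inst. H. Poincar\'e Probab. Statist. 45 (2009), 239--249.

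\bibitem{Izu-Ued} M. Izumi, Y. Ueda. Remarks on free mutual information and orbital free entropy. Nagoya Math. J. 220 (2015), 45--66.

\bibitem{Min-Spe} J. A. Mingo, R. Speicher. Free Probability and Random Matrices. Fields Institute Monographs 35, Springer, New York, 2017.

\bibitem{Ued} Y. Ueda. Matrix liberation process III: Unitary Brownian motion and martingale analysis. arXiv:2603.25294 (2026).

\bibitem{Voi} D. V. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory. VI. Liberation and mutual free information. Adv. Math. 146 (1999), 101--166.

\end{thebibliography}

\end{document}
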